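\documentclass[journal,9pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\usepackage{apalike}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{normrank}
\newcommand{\id}{\mathrm{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Zinv}{\mathcal{Z}_{\mathrm{inv}}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\title{On the existence of strong functional observers:\\
elementary proofs and a correction}
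\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Di Loreto and \'Eb\'erard characterized strong functional detectability of an arbitrary linear time-invariant system by the normal ranks and the unstable invariant zeros of two system matrices. A direct proof of this theorem is given, from one identity between greatest common divisors of minors. Their companion theorem, on strong$^\star$ functional detectability, adds a subspace inclusion. As printed, its conditions are necessary but not sufficient, and a single integrator is a counterexample. The theorem is proved here with that inclusion replaced by the Toeplitz kernel condition it was meant to express, of which one instance is enough. The proof is an induction that builds an observer of order at most that of the plant. The only tools are the Smith form and pole placement.
\end{abstract}

\section{Introduction}

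This note deals with the estimation problem of \cite{hautus1983}. The plant is a real linear time-invariant system
\begin{equation}\label{eq:LTI}
\Sigma:\quad \dot x=Ax+Bu,\quad y=Cx+Du,\quad z=Ex+Fu,
\end{equation}
with state $x\in\real^n$, unknown input $u\in\real^m$ and measurement $y\in\real^p$. One looks for a system
\begin{equation}\label{eq:obs}
\Omega:\quad \dot\xi=G\xi+Hy,\quad \hat z=Q\xi+Ry
\end{equation}
whose output tracks $z\in\real^q$, whatever the input and the initial states are.

In \cite{hautus1983}, this problem is tied to two detectability properties, strong and strong$^\star$, and each is reduced to the solvability of a linear equation in rational matrices. Explicit tests for these properties form the main result of \cite{dle2025}. Theorem~9 of that paper characterizes the strong property by normal ranks and invariant zeros, and its Theorem~12 adds a subspace inclusion for the strong$^\star$ property. The proofs combine the two theorems of Hautus with the solvability criteria over rings of \cite{gustafson1979} and \cite{brandshautus1982}.

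Other approaches are available. For $F=0$, \cite{darouach2026} gives different rank tests for both properties, starting from a reduced model of the zero-output dynamics. Geometric existence conditions for observers decoupled from the input are found in \cite{saberi2000}, and descriptor systems are treated in \cite{jaiswal2024}. In the behavioral setting, detectability is expressed by the full column rank of a polynomial matrix on the closed right half-plane \cite{valcherwillems1999}; see \cite{bisiacco2006} for a discrete-time theory in which only some variables are estimated.

The purpose here is to prove the tests of \cite{dle2025} directly on trajectories, with no assumption on $\Sigma$ and without any of the results above. Their Theorem~9 is obtained exactly as stated (Theorem~\ref{thm:sf}). The argument, behavioral in spirit, shows that both sides of the equivalence say that one scalar polynomial has no unstable root.

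Their Theorem~12 cannot be proved as printed, because its ``if'' part is false (Example~\ref{ex:counter}). We prove it with the subspace inclusion replaced by the Toeplitz condition (18b) of that paper, which its Lemma~13 takes to be equivalent (Theorem~\ref{thm:s*f}). We then deduce a correct subspace inclusion, together with the printed ``only if'' part (Corollary~\ref{cor:geo}). The proof deletes one state equation or one input at a time, until a Luenberger observer applies. Eliminations of this kind are classical in system inversion \cite{silverman1969}, in the computation of zeros \cite{emami1982} and in unknown-input state observation \cite{houmuller1992}. The contribution lies in the short proofs and in the correction; no priority is claimed for finite or geometric existence tests.

\section{Notations}

Write $\partial=\mathrm d/\mathrm dt$. Let $\mathbb C^+$ be the closed right half-plane, and call a square matrix Hurwitz if it has no eigenvalue there. The system matrices of $\Sigma$ are
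\begin{equation}
P(s)=\mat{s\id_n-A&-B\\ C&D},\qquad
P_e(s)=\mat{s\id_n-A&-B\\ C&D\\ E&F}.
\end{equation}
Thus $w=(x,u)$ is a trajectory with $y=0$ exactly when $P(\partial)w=0$. For a polynomial matrix $X$, $\Zinv(X)$ is the list of roots, with multiplicities, of the product of its nonzero invariant polynomials, and $\Zinv^+(X)$ is the part of this list in $\mathbb C^+$. The values $n=0$ and $m=0$ are allowed.

Signals are smooth functions on $[0,\infty)$, and limits are taken as $t\to\infty$. This covers the impulsive-smooth signals of \cite{dle2025}, since impulses at $t=0$ only shift the initial states, which are arbitrary. The test signals built below have derivatives of at most exponential growth, so the results are unchanged if signals are required to have a Laplace transform.

\section{Preliminaries}

The following notions come from \cite{hautus1983}, and their names from \cite{dle2025}.

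\begin{definition}
System $\Sigma$ is called
\begin{itemize}
\item[(i)] strongly functional detectable if $z\to0$ along every trajectory with $y=0$;
\item[(ii)] strong$^\star$ functional detectable if $z\to0$ along every trajectory with $y\to0$.
\end{itemize}
\end{definition}

\begin{definition}
System $\Omega$ is a strong functional observer for $\Sigma$ if $z-\hat z\to0$ for all $x(0)$, $\xi(0)$ and $u$.
\end{definition}

\medskip
Clearly (ii) implies (i). As in those two papers, fast oscillations tell the properties apart. We shall use, for $\alpha>0$,
\begin{equation}\label{eq:phi}
\varphi(t)=\e^{-\alpha t}\sin(\e^{\alpha t}).
\end{equation}
This function tends to zero, but $\dot\varphi=-\alpha\varphi+\alpha\cos(\e^{\alpha t})$ does not.

\begin{example}\label{ex:int}
For the integrator
\begin{equation}\label{eq:int}
\dot x=u,\qquad y=x,\qquad z=u,
\end{equation}
one has $z=\dot y$. Hence (i) holds, and the trajectory $x=\varphi$, $u=\dot\varphi$ violates (ii).
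\end{example}

\section{Strong functional detectability}

\begin{theorem}\label{thm:sf}
\cite[Theorem~9]{dle2025}
Strong functional detectability of $\Sigma$ is equivalent to
\begin{equation}\label{eq:zeros}
\nrank P=\nrank P_e,\qquad \Zinv^+(P)=\Zinv^+(P_e).
\end{equation}
\end{theorem}

\noindent{\bf Proof.}
Let $r=\nrank P_e$. Take a Smith form $P_e=U\smallmat{\Lambda&0\\0&0}V$, with $\Lambda$ diagonal of size $r$ (Lemma~\ref{lem:smith} in the appendix). Let $L$ consist of the first $r$ columns of $U$, and set $\Delta=\mat{\Lambda&0}V$. Then $P_e=L\Delta$, and $L(\lambda)$ is injective for every $\lambda\in\mathbb C$. Splitting $L=\smallmat{L_1\\L_2}$ gives
\[
P=L_1\Delta,\qquad \mat{E&F}=L_2\Delta .
\]
Denote by $\delta(X)$ the monic gcd of the $r\times r$ minors of $X$, with $\delta(X)=0$ if $\nrank X<r$. Put $g=\delta(L_1)$. Since the inner dimension is $r$, the $r\times r$ minors of $L_1\Delta$ are exactly the products of an $r\times r$ minor of $L_1$ and one of $\Delta$. The same holds for $L\Delta$, and $\delta(L)=1$. Therefore
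\begin{equation}\label{eq:key}
\delta(P)=g\,\delta(\Delta)=g\,\delta(P_e).
\end{equation}
So the normal ranks agree if and only if $g\ne0$, and in that case $\Zinv(P)$ consists of $\Zinv(P_e)$ and the roots of $g$. Thus \eqref{eq:zeros} says that $g$ vanishes nowhere in $\mathbb C^+$.

Suppose that this is so, and let $w=(x,u)$ be a trajectory with $y=0$. Then $v=\Delta(\partial)w$ satisfies $L_1(\partial)v=0$. Multiplying any $r$ of these equations by the adjugate of their matrix shows that every $r\times r$ minor of $L_1(\partial)$ annihilates $v$. By B\'ezout's identity, $g(\partial)v=0$. Hence $z=L_2(\partial)v$ satisfies $g(\partial)z=0$, and $z\to0$.

Suppose instead that $g(\lambda)=0$ with $\lambda\in\mathbb C^+$. Then $L_1(\lambda)c=0$ for some $c\ne0$ in $\mathbb C^r$, and $L_2(\lambda)c\neq0$ because $L(\lambda)$ is injective. The $r$ scalar equations $\Lambda(\partial)\eta=c\,\e^{\lambda t}$ have an exponential-polynomial solution. For $w=V^{-1}(\partial)\smallmat{\eta\\0}$ we get $\Delta(\partial)w=c\,\e^{\lambda t}$, so that
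\[
P(\partial)w=0,\qquad \mat{E&F}w=L_2(\lambda)c\,\e^{\lambda t}\not\to0 .
\]
The real or the imaginary part of $w$ is then a trajectory with $y=0$ and $z\not\to0$.
\hfill$\Box$

\medskip
\begin{example}[Example~\ref{ex:int} continued]\label{ex:intbis}
For \eqref{eq:int}, $\det P=1$. Hence $r=2$ and $\delta(P)=\delta(P_e)=g=1$, so \eqref{eq:zeros} holds.
\end{example}

\begin{remark}
The adjugates and the B\'ezout coefficients combine into a polynomial matrix $Y$ with $YL_1=g\id_r$. Under \eqref{eq:zeros}, $X=L_2Y/g$ therefore has no pole in $\mathbb C^+$ and solves the equation $XP=\mat{E&F}$ of \cite{hautus1983}.
\end{remark}

\section{Strong$^\star$ functional detectability}

Call \emph{chain} a finite or infinite solution of the recursion
\begin{equation}\label{eq:chain}
\begin{gathered}
x_0=0,\qquad x_{i+1}=Ax_i+Bu_i,\\
y_i=Cx_i+Du_i,\qquad z_i=Ex_i+Fu_i .
\end{gathered}
\end{equation}
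The map $(u_0,\dots,u_k)\mapsto(y_0,\dots,y_k)$ has the Toeplitz matrix
\[
M^k_{C,D}=\mat{D&&&\\ CB&D&&\\ \vdots&\ddots&\ddots&\\ CA^{k-1}B&\cdots&CB&D},
\]
and $M^k_{E,F}$ gives $(z_0,\dots,z_k)$ in the same way. As noted in \cite{dle2025}, the inclusion
\begin{equation}\label{eq:ker}
\Ker M^k_{C,D}\subseteq\Ker M^k_{E,F}
\end{equation}
thus means that every chain with $y_0=\dots=y_k=0$ has $z_0=\dots=z_k=0$. Condition (18b) of that paper is \eqref{eq:ker} for all $k$.

\medskip
\begin{theorem}\label{thm:s*f}
For any system $\Sigma$, the four properties below are equivalent.
\begin{enumerate}
\item $\Sigma$ is strong$^\star$ functional detectable.
\item \eqref{eq:zeros} holds, and \eqref{eq:ker} holds for all $k\ge0$.
\item \eqref{eq:zeros} holds, and \eqref{eq:ker} holds for $k=n$.
\item $\Sigma$ has a strong functional observer.
\end{enumerate}
When they hold, the observer can be chosen of order at most $n$ and with $G$ Hurwitz.
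\end{theorem}

\medskip
The proof reduces to the case of an injective $D$, where the construction of \cite{luenberger1966} applies.

\medskip
\begin{lemma}\label{lem:base}
If $\Sigma$ is strongly functional detectable and $\Ker D=0$, then $\Sigma$ has a strong functional observer of order $n$.
\end{lemma}

\noindent{\bf Proof.}
Take $J$ with $JD=\id_m$, and put $\Pi=\id_p-DJ$. Let $\Gamma$ be the gain that Lemma~\ref{lem:pole} (pole placement) provides for the matrices $A-BJC$ and $\Pi C$. Set
\[
H=BJ+\Gamma\Pi,\quad G=A-HC,\quad R=FJ,\quad Q=E-RC .
\]
Since $HD=B$ and $RD=F$, every trajectory satisfies $\dot x=Gx+Hy$ and $z=Qx+Ry$. Hence $\varepsilon=x-\xi$ satisfies $\dot\varepsilon=G\varepsilon$ and $z-\hat z=Q\varepsilon$.

The stable modes of $G$ decay, so we may assume that $\varepsilon$ lies in the spectral subspace of $G$ associated with $\mathbb C^+$. Then $\Pi C\varepsilon=0$ by the choice of $\Gamma$, and $\dot\varepsilon=(A-BJC)\varepsilon$. So $(\varepsilon,-JC\varepsilon)$ is a trajectory of $\Sigma$, with outputs $\Pi C\varepsilon=0$ and $Q\varepsilon$. Strong functional detectability gives $Q\varepsilon\to0$.
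\hfill$\Box$

\medskip
\noindent{\bf Proof} (of Theorem~\ref{thm:s*f}).

\emph{1) $\Rightarrow$ 2).} Theorem~\ref{thm:sf} gives \eqref{eq:zeros}. If \eqref{eq:ker} fails, cut an offending chain at its first nonzero $z_i$. This leaves a chain with $y_0=\dots=y_k=0$, $z_0=\dots=z_{k-1}=0$ and $z_k\neq0$. Put $x_{k+1}=Ax_k+Bu_k$, take $\alpha>\|A\|$ in \eqref{eq:phi}, and let
\[
\rho(t)=x_{k+1}\varphi(t)-\int_t^\infty\e^{A(t-\tau)}Ax_{k+1}\varphi(\tau)\,\mathrm d\tau .
\]
Then $\rho(t)=O(\e^{-\alpha t})$ and $\dot\rho=A\rho+x_{k+1}\dot\varphi$. Define
\[
x=\rho+\sum_{i=0}^kx_i\,\varphi^{(k+1-i)},\qquad
u=\sum_{i=0}^ku_i\,\varphi^{(k+1-i)} .
\]
As $x_0=0$, we have
\[
\dot x=A\rho+\sum_{i=0}^kx_{i+1}\,\varphi^{(k+1-i)}=Ax+Bu .
\]
Along this trajectory $y=C\rho\to0$, while $z=E\rho+z_k\dot\varphi\not\to0$. This contradicts 1).

\smallskip
\emph{2) $\Rightarrow$ 3)} is immediate.

\smallskip
\emph{3) $\Rightarrow$ 4).} We find an observer of order at most $n$ by induction on $n+m$. If $\Ker D=0$, which includes $m=0$, apply Theorem~\ref{thm:sf} and Lemma~\ref{lem:base}.

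Otherwise, choose the input basis so that the first column of $D$ is zero. Apply \eqref{eq:ker} with $u_0=\dots=u_{n-1}=0$ and $u_n$ the first unit vector: the first column of $F$ is zero too. If the first column of $B$ is also zero, the first input plays no role. Deleting it preserves 3) and lowers $m$, so the induction hypothesis applies.

If not, choose the state basis so that this column of $B$ is the first unit vector. Write $x=(a,x')$ and $u=(b,\bar u)$, with $a,b$ scalar. Then $b$ occurs in \eqref{eq:LTI} only in the first state equation,
\begin{equation}\label{eq:first}
\dot a=b+\ell(a,x',\bar u),
\end{equation}
where $\ell$ is linear. Delete this equation and regard $a$ as an input. The result is a system $\Sigma'$ with state $x'\in\real^{n-1}$ and input $(a,\bar u)\in\real^m$. Each trajectory of $\Sigma$ gives a trajectory of $\Sigma'$ with the same $y$ and $z$, so an observer for $\Sigma'$ is an observer for $\Sigma$. It remains to check that $\Sigma'$ satisfies 3).

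In $P$ and in $P_e$, the column of $b$ is minus the first unit vector. Use it to clear the rest of the first row. After a permutation of columns, one gets $\smallmat{-1&0\\0&P'}$ and $\smallmat{-1&0\\0&P'_e}$, where $P',P_e'$ are the system matrices of $\Sigma'$. So both normal ranks drop by one, the zeros are unchanged, and $\Sigma'$ satisfies \eqref{eq:zeros}.

Next, take a chain of $\Sigma'$ with $n$ terms whose $y$-outputs all vanish, and put a zero term in front of it. This gives a chain $(x_i',a_i,\bar u_i)_{0\le i\le n}$ of $\Sigma'$ with $(a_0,x_0')=0$. Setting $b_i=a_{i+1}-\ell(a_i,x_i',\bar u_i)$ for $i<n$, and $b_n=0$, turns it into a chain of $\Sigma$ with the same outputs. By 3), all its $z$-outputs vanish. Thus $\Sigma'$ satisfies \eqref{eq:ker} for $k=n-1$.

\smallskip
\emph{4) $\Rightarrow$ 1).} Discard the unobservable part of $\Omega$, which does not affect $\hat z$. Taking $x=0$ and $u=0$ gives $Q\e^{Gt}\to0$. An eigenvector of $G$ with eigenvalue in $\mathbb C^+$ would then lie in $\Ker Q$, against observability. So $G$ is Hurwitz, which also settles the last claim of the theorem. Now $y\to0$ implies $\xi\to0$, hence $\hat z\to0$ and $z\to0$.
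\hfill$\Box$

\medskip
We turn to the geometric form of the test. Following \cite{dle2025}, let
\[
A_e=\mat{A&B\\0&0},\qquad B_e=\mat{0\\ \id_m},\qquad C_e=\mat{C&D}.
\]
With $\psi_i=(x_i,u_i)$, chains are the sequences such that $\psi_0\in\Img B_e$ and $\psi_{i+1}\in A_e\psi_i+\Img B_e$. Let $\mathscr V^\star_{C,D}$ be the largest subspace $\mathscr V\subseteq\Ker C_e$ with $A_e\mathscr V\subseteq\mathscr V+\Img B_e$, and define $\mathscr V^\star_{E,F}$ likewise. Theorem~12 of that paper asserts that 1) is equivalent to \eqref{eq:zeros} together with
\begin{equation}\label{eq:printed}
\mathscr V^\star_{C,D}\cap\Img B_e\subseteq\mathscr V^\star_{E,F}\cap\Img B_e .
\end{equation}
The left side consists of the first terms of the infinite chains contained in $\Ker C_e$. Indeed, a chain starting in $\mathscr V^\star_{C,D}$ can be continued in it, and the span of an infinite chain in $\Ker C_e$ is one of the subspaces $\mathscr V$. The right side has the analogous description. So \eqref{eq:printed} ignores the finite chains in $\Ker C_e$ that cannot be continued there, and these matter.

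\medskip
\begin{example}[Example~\ref{ex:int} continued]\label{ex:counter}
For \eqref{eq:int}, every chain has $y_1=u_0$. The left side of \eqref{eq:printed} is therefore zero, and \eqref{eq:printed} holds. So does \eqref{eq:zeros}, by Example~\ref{ex:intbis}. Yet the system is not strong$^\star$ functional detectable. In agreement with Theorem~\ref{thm:s*f}, \eqref{eq:ker} fails for $k=0$, since $D=0$ and $F=1$. Example~5 of \cite{dle2025} also has $y_1=u_0$, and is a second counterexample.
\end{example}

\medskip
A correct inclusion uses the dual algorithm \cite{basilemarro1992,trentelman2001},
\[
\mathscr S^0=\Img B_e,\qquad
\mathscr S^{k+1}=\Img B_e+A_e(\mathscr S^k\cap\Ker C_e).
\]
These subspaces of $\real^{n+m}$ increase from dimension $m$ and are constant once two consecutive ones agree. Their limit is thus $\mathscr S^\star=\mathscr S^n$.

\medskip
\begin{corollary}\label{cor:geo}
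Strong$^\star$ functional detectability of $\Sigma$ is equivalent to \eqref{eq:zeros} together with
\begin{equation}\label{eq:S}
\mathscr S^\star\cap\Ker\mat{C&D}\subseteq\Ker\mat{E&F}.
\end{equation}
It also implies \eqref{eq:printed}.
\end{corollary}

\noindent{\bf Proof.}
By induction on $k$, $\mathscr S^k$ is the set of terms $\psi_k$ of the chains with $y_0=\dots=y_{k-1}=0$. Hence \eqref{eq:S} says that, for every $k$, $y_0=\dots=y_k=0$ forces $z_k=0$. This is \eqref{eq:ker} for all $k$, and Theorem~\ref{thm:s*f} applies. Under this condition an infinite chain in $\Ker C_e$ lies in $\Ker\mat{E&F}$, which gives \eqref{eq:printed}.
\hfill$\Box$

\section{Discussion}

We check that the correction leaves two standard cases intact, and then compare the proofs.

\subsection{State reconstruction: $[E\ \ F]=[\id_n\ \ 0]$}

Here $P_e(s)$ has rank $n+\rank\smallmat{B\\D}$ for every $s$. So \eqref{eq:zeros} asks that $P(s)$ have this rank throughout $\mathbb C^+$. For $k=1$, \eqref{eq:ker} reads
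\[
Du_0=0,\quad CBu_0+Du_1=0\quad\Longrightarrow\quad Bu_0=0 .
\]
Under this condition, $x_i=0$ and $y_i=y_{i+1}=0$ force $x_{i+1}=0$, so \eqref{eq:ker} holds for all $k$. One recovers the state observer criterion of \cite{hautus1983}.

\subsection{Input reconstruction: $[E\ \ F]=[0\ \ \id_m]$}

For $k=0$, \eqref{eq:ker} gives $\Ker D=0$. Conversely, when $\Ker D=0$, a chain whose $y$-outputs all vanish is zero. The strong$^\star$ property thus amounts to \eqref{eq:zeros} and $\rank D=m$, as found in \cite{dle2023,dle2025}.

\subsection{Comparison with earlier proofs}

In \cite{dle2025}, Theorem~\ref{thm:sf} is reached in three stages. Theorem~3.8 of \cite{hautus1983} leads from trajectories to a rational equation. The theorem of \cite{gustafson1979} turns this equation into an equivalence of matrices over the stable rational functions. That equivalence is then identified with \eqref{eq:zeros}. The last stage is left to the reader and needs an argument, since rank and zeros do not in general determine a Smith form: compare $\mathrm{diag}(s,s)$ with $\mathrm{diag}(1,s^2)$. The proof through \eqref{eq:key} needs none of the three stages, and never compares individual invariant polynomials.

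For the strong$^\star$ property, that paper further uses Theorem~3.2 of \cite{hautus1983}, expansions at infinity, and the criterion of \cite{brandshautus1982} over the stable, the proper and the proper stable rational functions. These are replaced here by one explicit trajectory and by the deletion of \eqref{eq:first}. No transfer matrix has to be found or realized, and both the index $k=n$ and the order bound come out of the induction.

The treatment of the strong property in \cite[Theorem~2]{darouach2026} is also carried out on trajectories. It assumes $F=0$, constructs the output-nulling subspace and the dynamics on it, and examines their reachable and unstable parts. Its outcome is a rank test on larger block matrices rather than \eqref{eq:zeros}. The proof of Theorem~\ref{thm:sf} requires none of these constructions.

\section{Conclusion}

The invariant-zero test for strong functional detectability follows from the identity $\delta(P)=g\,\delta(P_e)$. A strong functional observer exists exactly when, in addition, \eqref{eq:ker} holds for $k=n$, or equivalently \eqref{eq:S} holds. The weaker inclusion \eqref{eq:printed} does not suffice. The observer obtained has order at most $n$; its minimality is not addressed.

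\section{Appendix}

The two textbook facts used above are recalled; see \cite{kailath1980}.

\medskip
\begin{lemma}[Smith form]\label{lem:smith}
A real polynomial matrix $X$ of normal rank $r$ can be written $X=U\smallmat{\Lambda&0\\0&0}V$, where $U,V$ are polynomial with polynomial inverses and $\Lambda$ is the $r\times r$ diagonal matrix of the monic invariant polynomials of $X$. Moreover, $\det\Lambda$ is the monic gcd of the $r\times r$ minors of $X$.
\end{lemma}

\medskip
\begin{lemma}[Pole placement]\label{lem:pole}
For any $A_0\in\real^{n\times n}$ and $C_0\in\real^{p\times n}$, there is a real matrix $\Gamma$ such that the spectral subspace of $A_0-\Gamma C_0$ associated with $\mathbb C^+$ lies in $\Ker C_0$.
\end{lemma}

\noindent{\bf Proof.}
In a suitable basis, $A_0=\smallmat{A_{11}&0\\A_{21}&A_{22}}$ and $C_0=\mat{C_1&0}$, with $(C_1,A_{11})$ observable. Take $\Gamma=\smallmat{\Gamma_1\\0}$ with $A_{11}-\Gamma_1C_1$ Hurwitz. A generalized eigenvector of $A_0-\Gamma C_0$ for an eigenvalue in $\mathbb C^+$ then has a zero first block.
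\hfill$\Box$

\end{document}
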